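# The Asymmetric Traveling Salesman Problem with zero-one edge weights is fixed-parameter tractable in the cost of the tour

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Asymmetric Traveling Salesman Problem (ATSP) we look for a cheapest closed walk through all vertices of a weighted directed graph. If the weights are 0 and 1, an arbitrarily large graph with no cycle of weight 0 can still have a very cheap tour. We show that such tours can be found exactly. For nonnegative integer weights and optimum cost $k$, ATSP is solvable in time $2^{2^{\mathcal O(k)}}n$ after polynomial preprocessing.

We also consider the width $\omega$ of the graph: the largest number of vertices none of which can be reached from another for free. For arbitrary nonnegative weights we solve ATSP with $n^{\mathcal O(\omega^2)}$ arithmetic operations. With $\omega$ as the parameter, the problem is W[1]-hard already for zero-one weights.

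## Contents

1. Introduction
2. Preliminaries
3. Our results
4. Graphs with a cheap tour
5. The general case of bounded width
6. Further directions

## 1 Introduction

The Asymmetric Traveling Salesman Problem asks for a cheapest closed walk which visits every vertex of a weighted directed graph at least once. It is NP-hard even for unit weights, and most work on it concerns approximation.

Constant approximation ratios were obtained one class of weights at a time. Svensson [Sve15] handled unit weights, and Tarnawski [Tar16] handled the weights 0 and 1. Svensson, Tarnawski and Végh treated any two weights [STV16] and then the general case [STV20]. The general ratio was lowered by Traub and Vygen [TV22], by Vygen [Vyg26], and to less than 12.27 in a preprint of Hajiaghayi and Yun [HY26].

In this line of work, zero-one weights served as an intermediate case. However, they raise a question which has no counterpart for positive integer weights:

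*If a graph has a tour which pays for only $k$ edges, how hard is it to find one?*

With positive integer weights, a tour of cost $k$ visits at most $k$ vertices, so the whole instance is small. Undirected graphs with zero-one weights are equally small once the free edges are contracted. In a directed graph we can contract the free *cycles*, which is the first step of Tarnawski's algorithm. The remaining free edges form an arbitrary acyclic graph. We must cover this graph by $k$ paths and choose $k$ paid edges which join the paths into a single closed walk.

One can guess the paid edges and then sweep the acyclic graph while remembering the positions of $k$ salesmen. This takes time $n^{\mathcal O(k)}$, and we know of no better bound in the literature. There is also a reason to expect that $k$ must appear in the exponent. Jacob, Włodarczyk and Zehavi [JWZ23] proved that directed Hamiltonicity is W[1]-hard when parameterized by the size of a feedback vertex set. Giving weight 1 to the edges leaving such a set, and weight 0 to the others, shows that our question is W[1]-hard if each vertex must be visited *exactly* once, even when the free edges are acyclic.

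In this paper we show that ATSP is nevertheless fixed-parameter tractable in $k$ (Theorem 3.1). The reason is structural. In polynomial time, and without looking at the paid edges, we can cover the graph by free paths so that some optimum tour is assembled from $2^{\mathcal O(k)}$ intervals of these paths.

The same method decides whether a digraph can be covered by $k$ walks with prescribed endpoints (Theorem 3.2). This is the feasibility problem of Asymmetric Multi-Path TSP, which Christalla and Traub [CT26, Section 2] solve in time $n^{\mathcal O(k)}$. We remove $k$ from the exponent.

A tour of cost $k\ge1$ yields a cover by at most $k$ free paths, so it is natural to ask whether such a cover alone makes the problem easy. For any fixed number of paths we obtain a polynomial-time algorithm, whatever the other nonnegative weights are (Theorem 3.3). With the number of paths as the parameter, the problem is W[1]-hard even for zero-one weights (Theorem 3.4).

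Earlier parameterized results on ATSP concern other parameters, mostly those of the underlying undirected graph. Marx, Salmasi and Sidiropoulos [MSS16] proved W[1]-hardness for pathwidth. Blažej et al. [BFF+25], who work with positive weights, gave algorithms for treewidth, vertex integrity and feedback edge number. None of these is bounded in our setting: a free transitive tournament with one paid return edge has a tour of cost 1. Orders of bounded width have been studied as *precedence constraints*, with an algorithm by Colbourn and Pulleyblank [CP85] and a W[1]-hardness proof by Beisegel, Ratajczak and Scheffler [BRS24]. Similar constraints are imposed in approximation algorithms [FS07, CT26], at some loss in cost. Our order constrains nothing, and a tour is free to disregard it.

Several of our tools are adapted from elsewhere.

- The rank bound in Lemma 4.3 goes back to Raz and Spieker [RS95]. We prove it by counting cuts modulo 2, as in [CNP+11, BCKN15].
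- Enumerating the ways to reconnect intervals is familiar from algorithms for $k$-opt [BBJW16]. Searching such neighborhoods is W[1]-hard in general [Mar08]. Here it leads to monotone constraints, which are tractable [JC95].
- Bounding the cutwidth of an extremal solution, as we do in Section 5.1, is a strategy used for edge-disjoint paths by Fradkin and Seymour [FS15] and for Steiner networks by Feldmann and Marx [FM16].

Section 2 contains definitions and an exchange lemma. Section 3 states the results and begins the main algorithm, which is completed in Section 4. Section 5 treats bounded width, and Section 6 lists open problems.

## 2 Preliminaries

### 2.1 Tours and distances

Let $G=(V,E,w)$ be a strongly connected digraph with $n$ vertices and nonnegative edge weights.

**Definition 2.1.** *A* tour *is a multiset $F$ of edges such that $(V,F)$ is connected and Eulerian, meaning that indegree equals outdegree at every vertex. ATSP is the problem of finding a tour of minimum weight. We denote this weight by $\mathrm{OPT}$.*

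Let $d(u,v)$ be the distance from $u$ to $v$. Vertices with $d(u,v)=d(v,u)=0$ are interchangeable, since a walk through one can visit the other for free. We keep one vertex from each such class and restrict $d$ to these vertices. If only one remains, then $\mathrm{OPT}=0$ and we are done. From now on $V$ denotes the remaining vertices, and $|V|\ge2$.

By the triangle inequality, $\mathrm{OPT}$ is the minimum of $d(T)$ over Hamiltonian cycles $T$ of the complete digraph on $V$. We call the minimizers *optimum cycles*. Any of them can be expanded into an optimum tour in polynomial time. A pair $(u,v)$ is *free* if $d(u,v)=0$, and *paid* otherwise.

A problem is *fixed-parameter tractable* in $k$ if it can be solved in time $f(k)\cdot\mathrm{poly}$ for a computable $f$. Throughout, $\mathrm{poly}$ is a polynomial in the input size whose degree is an absolute constant. A W[1]-hard problem, such as finding a clique of a given size, has no such algorithm unless FPT = W[1] (see [CFK+15]).

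### 2.2 The free order

**Definition 2.2.** *We write $u\prec v$ if $u\ne v$ and $d(u,v)=0$. This is a strict partial order on $V$. The* width *$\omega$ of $G$ is the largest size of an antichain of this order.*

The triangle inequality gives

$$d(u',v')\le d(u,v)\qquad\text{whenever } u'\preceq u \text{ and } v\preceq v'. \tag{1}$$

We identify a partition of $V$ into chains with its set of *links*: the pairs $(u,v)$ such that $v$ directly follows $u$ on a chain. A set of pairs $u\prec v$ arises in this way exactly when all its tails are distinct and all its heads are distinct. Chain partitions are therefore matchings in a bipartite graph. By Dilworth's theorem, the maximum matchings are the partitions into $\omega$ chains [Ful56].

**Fact 2.3.** *If a Hamiltonian cycle has $k$ paid edges, then $k\ge1$, and deleting them leaves a partition into $k$ chains. In particular, $\omega\le\mathrm{OPT}$ for integer weights.*

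### 2.3 Blocks, seams and jumps

Let $P$ be a chain partition. Let $T$ be either a Hamiltonian cycle or another chain partition.

**Definition 2.4.** *The* blocks *of $T$ are the maximal paths of $(V,P\cap T)$, including isolated vertices. Elements of $P\setminus T$ are* seams*, and elements of $T\setminus P$ are* jumps*.*

Every block is an interval of a chain of $P$. Every seam or jump leads from the last vertex of a block to the first vertex of a block, so we also regard it as an edge between blocks. Seams join consecutive blocks on the chains of $P$.

We say that an optimum cycle $T$ is *closest to $P$* if it maximizes $|P\cap T|$ among optimum cycles.

**Lemma 2.5.** *Let $T$ be an optimum cycle closest to $P$. Let $F$ be a multiset of seams and jumps which contains each jump at most once and forms a connected Eulerian graph on the set of all blocks. Then $F$ contains no seam.*

*Proof.* Follow an Euler tour of $F$, traversing the whole block at each visit. Seams and edges inside blocks are free, so this walk costs at most $d(T)$.

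Suppose that the walk uses a seam, and consider the visits immediately before and after one such use. They are visits to two different blocks. Keep exactly one visit to every block, including these two, and shortcut all other visits. We obtain an optimum cycle which contains $P\cap T$ and also the seam. This contradicts the choice of $T$. □

## 3 Our results

Our main result applies to zero-one weights, and more generally to integer ones.

**Theorem 3.1.** *For nonnegative integer weights, ATSP can be solved deterministically in time $2^{2^{\mathcal O(k)}}n+\mathrm{poly}$, where $k=\mathrm{OPT}$.*

Its proof also yields:

**Theorem 3.2.** *Given any digraph and pairs of vertices $(s_1,t_1),\dots,(s_k,t_k)$, we can decide in time $2^{2^{\mathcal O(k\log k)}}n+\mathrm{poly}$ whether there are walks from $s_i$ to $t_i$, one for each $i$, which together visit all vertices.*

The next two theorems concern width, which is the smaller parameter by Fact 2.3.

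**Theorem 3.3.** *For arbitrary nonnegative weights, ATSP on graphs of width $\omega$ can be solved with $n^{\mathcal O(\omega^2)}$ arithmetic operations.*

**Theorem 3.4.** *Deciding whether a graph with zero-one weights has a tour within a given budget is W[1]-hard when parameterized by the width.*

Theorem 3.3 is useful even when no edge is free.

**Corollary 3.5.** *If the weights are nonnegative and all vertices lie on $p$ shortest paths with a common first vertex $r$, then ATSP can be solved with $n^{\mathcal O(p^2)}$ arithmetic operations.*

*Proof.* The weights $w(u,v)+d(r,u)-d(r,v)$ are nonnegative and give every tour its original cost. They vanish on the $p$ paths, so the new width is at most $p$. If $r$ is not given, we use a vertex which minimizes the new width. □

We now explain the idea behind Theorem 3.1. We fix a chain partition $P$ and compare it with a closest optimum cycle, viewed as $k$ chains joined by paid edges. If the cycle has many blocks, we find many separate places where it can be rerouted for free through a seam. A single rerouting permutes the $k$ chains and may disconnect the cycle. A rank argument shows that some combination of reroutings keeps it connected, which contradicts Lemma 2.5. So there are few blocks, and we can guess how they are arranged.

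To guarantee that reroutings exist, we choose $P$ so that its links are as long as possible.

**Step 3.1.** *Compute $d$ and $\prec$. Number the vertices so that $u\prec v$ implies $u<v$.*

**Step 3.2.** *For a chain partition, let $\mathrm{next}(u)$ be the successor of $u$ on its chain, or $0$ if there is none. Among partitions into $\omega$ chains, find the partition $P$ which lexicographically maximizes $(\mathrm{next}(1),\mathrm{next}(2),\dots)$.*

This takes polynomial time. We fix the coordinates one by one, each time taking the largest value for which our choices extend to a maximum matching. We keep this $P$ until the end of Section 4. Its key property is the following.

**Lemma 3.6.** *Let $(u_1,v_1),\dots,(u_m,v_m)$ be distinct links of $P$ with $u_l\prec v_{l+1}$ for all $l<m$. If $m\ge2^\omega$, then for some $i<j$ the link $(u_i,v_i)$ lies below $(u_j,v_j)$ on the same chain.*

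*Proof.* Call such a sequence of links, of any length, *descending* if it has no pair $i<j$ as in the conclusion. We prove by induction on $c$ that a descending sequence which meets at most $c$ chains has length at most $2^c-1$. The case $c=0$ is trivial.

Let $u_j$ be the tail with the smallest number. We claim that no other link of the sequence lies on its chain. Otherwise let $(u_i,v_i)$ be such a link. It lies above $(u_j,v_j)$, so $i<j$ and

$$u_j\prec v_j\preceq u_i\prec v_i.$$

Replace the links with indices $i,\dots,j$ by

$$(u_i,v_{i+1}),\ \dots,\ (u_{j-1},v_j),\ (u_j,v_i).$$

The sets of tails and heads do not change, so we get another partition into $\omega$ chains. The value $\mathrm{next}(u)$ is unchanged for $u<u_j$, and $\mathrm{next}(u_j)$ increases. This contradicts the choice of $P$.

Hence the parts before and after index $j$ are descending and meet at most $c-1$ chains each. The length is at most $2(2^{c-1}-1)+1$. □

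## 4 Graphs with a cheap tour

### 4.1 An optimum cycle with few blocks

Let $R$ be any partition of $V$ into $k$ chains $R_1,\dots,R_k$, so that $\omega\le k$. Order the blocks of $R$ by the numbers of their first vertices. All seams and jumps go forward in this order.

A *window* is a set of $L:=k2^{k+1}$ consecutive blocks. An edge is *inside* a window if both of its blocks belong to it. Every chain of $P$ or $R$ meets a window in a run of its own consecutive blocks, possibly empty.

**Lemma 4.1.** *Let $X$ be a window, and let $I$ be the set of indices $i$ such that $R_i$ meets $X$. There are a permutation $c$ of $I$ and paths $W_i$, $i\in I$, made of seams and jumps inside $X$, such that:*

- *$W_i$ leads from the first block of $R_i$ in $X$ to the last block of $R_{c(i)}$ in $X$,*
- *together the paths visit all blocks of $X$, use each jump at most once, and use at least one seam.*

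*Proof.* We consider only edges inside $X$. Say that a seam $(u',v')$ *follows* a seam $(u,v)$ if $(u,v')$ is a jump. Each seam follows at most one seam and is followed by at most one.

At most $k$ blocks have no outgoing jump, and at most $k$ blocks have no incoming seam. So at most $2k$ seams are followed by none. The seams therefore split into cyclic sequences and at most $2k$ non-cyclic ones. There are at least $L-k>2k(2^k-1)$ seams, so one of the following cases occurs. In each case we modify the set of jumps inside $X$.

- *There is a cyclic sequence $(u_1,v_1),\dots,(u_m,v_m)$.* Delete the jumps $(u_l,v_{l+1})$, with indices modulo $m$, and add these $m$ seams.
- *There is a non-cyclic sequence $(u_1,v_1),\dots,(u_m,v_m)$ with $m\ge2^k$.* Jumps are links of $R$, so $u_l\prec v_{l+1}$. Take $i<j$ from Lemma 3.6. Delete the jumps $(u_l,v_{l+1})$ for $i\le l<j$, and add the seams $(u_l,v_l)$ for $i<l<j$. In addition, add one copy of every seam on the chain from $(u_i,v_i)$ to $(u_j,v_j)$ inclusive.

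In the first case all degrees are unchanged. In the second case, the interior blocks of the added chain segment gain one incoming and one outgoing edge, and all other degrees are unchanged.

For each $i\in I$, attach an artificial incoming edge to the first block of $R_i$ in $X$, and an artificial outgoing edge to the last one. Now every block has equal and positive indegree and outdegree. The multigraph is acyclic, so it decomposes into paths between artificial edges. These are the required paths. □

**Lemma 4.2.** *Suppose that $R$ has $N$ blocks, and let $r=\lfloor N/L\rfloor$. There are permutations $g_0,\dots,g_r$ of $\{1,\dots,k\}$ such that, for all $a<b$, there exist $k$ paths of seams and jumps with the following properties:*

- *the $i$-th path leads from the first block of $R_i$ to the last block of $R_{g_bg_a^{-1}(i)}$,*
- *together the paths visit all blocks, use each jump at most once, and use at least one seam.*

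*Proof.* Take disjoint windows $X_1,\dots,X_r$, in this order. Let $c_t$ be the permutation given by Lemma 4.1 for $X_t$, extended by the identity to the chains which miss $X_t$. Put $g_0=\mathrm{id}$ and $g_t=c_t\cdots c_1$.

In each of $X_{a+1},\dots,X_b$, replace the pieces of $R$ by the paths from Lemma 4.1. A path which follows $R_j$ up to $X_t$ then follows $R_{c_t(j)}$ after $X_t$. This includes the cases where a chain begins or ends in $X_t$, or misses it. The total permutation is $c_b\cdots c_{a+1}=g_bg_a^{-1}$. □

**Lemma 4.3.** *Let $T$ be an optimum cycle closest to $P$. If $T$ has $k$ paid edges, then it has fewer than $2k\cdot8^k$ blocks.*

*Proof.* Deleting the paid edges leaves a chain partition $R$ with the same blocks. The paid edges lead from the end of $R_i$ to the beginning of $R_{\sigma(i)}$, where $\sigma$ is a $k$-cycle. Apply Lemma 4.2, and define a matrix $A$ over $\mathrm{GF}(2)$ by

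$$A_{ab}=1\iff \sigma g_bg_a^{-1}\text{ is a $k$-cycle}\qquad(0\le a,b\le r).$$

Clearly $A_{aa}=1$. If $A_{ab}=1$ for some $a<b$, then the paths from Lemma 4.2 and the paid edges form one closed walk through all blocks. This walk uses a seam and uses each jump at most once, contrary to Lemma 2.5. So $A$ is triangular and has rank $r+1$.

A permutation with $t$ cycles has exactly $2^{t-1}$ invariant sets which contain the element $1$. This number is odd exactly when $t=1$. Hence, modulo 2,

$$A_{ab}=\sum_{\substack{S,S'\subseteq\{1,\dots,k\}\\ 1\in S}}[\,g_a(S')=S\,]\cdot[\,\sigma g_b(S')=S\,].$$

Each summand is a matrix of rank at most 1, so $r+1\le4^k$. The number of blocks is less than $(r+1)L\le 2k\cdot 8^k$. □

### 4.2 Finding the blocks

We guess everything about the blocks except the positions of their endpoints.

**Definition 4.4.** *A* pattern *of size $N$ and cost $K$ consists of:*

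- *an assignment of the indices $1,\dots,N$ to the chains of $P$, with at least one index on each chain,*
- *a linear order of the indices on each chain,*
- *nonnegative integers $\gamma_1,\dots,\gamma_N$ with sum $K$.*

*A* realization *cuts the chains into nonempty intervals $J_1,\dots,J_N$, placed and ordered as prescribed. The distance from the last vertex of $J_i$ to the first vertex of $J_{i+1}$ must be at most $\gamma_i$, with indices modulo $N$.*

Traversing $J_1,\dots,J_N$ in order gives a Hamiltonian cycle of cost at most $K$.

**Lemma 4.5.** *Given $d$, $P$ and a pattern of size $N$, in time $\mathcal O(N^2n)$ we can find a realization or conclude that there is none.*

*Proof.* Let $\alpha_i$ and $\beta_i$ be the positions of the first and last vertex of $J_i$ on its chain. Each variable ranges from $1$ to the length of that chain. The requirements are:

- $\alpha_i=1$ for the lowest interval of a chain, and $\beta_i$ equals the length of the chain for the highest one,
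- $\beta_i\ge\alpha_i$,
- $\alpha_j\ge\beta_i+1$ and $\beta_i\ge\alpha_j-1$, if $J_j$ directly follows $J_i$ on a chain,
- the distance bounds.

Let $\varphi_i(p)$ be the lowest position on the chain of $J_{i+1}$ which is within distance $\gamma_i$ from position $p$ on the chain of $J_i$. Put $\varphi_i(p)=\infty$ if there is no such position. By (1), the function $\varphi_i$ is nondecreasing, and the $i$-th distance bound is equivalent to $\alpha_{i+1}\ge\varphi_i(\beta_i)$. One simultaneous scan of the two chains computes $\varphi_i$ in time $\mathcal O(n)$.

Thus, apart from bounds on single variables, we have $\mathcal O(N)$ constraints of the form $y\ge\varphi(x)$ with $\varphi$ nondecreasing. Start with every variable at its lower bound. While some constraint $y\ge\varphi(x)$ is violated, raise $y$ to $\varphi(x)$.

By monotonicity, the current vector stays coordinatewise at most every solution. So there is no solution if a variable exceeds its upper bound. Otherwise we reach a solution after at most $2Nn$ raises, each of which takes time $\mathcal O(N)$. □

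**Step 4.1.** *For $K=\omega,\omega+1,\dots$, apply Lemma 4.5 to all patterns of cost $K$ and size at most $2K\cdot8^K$. Return the tour given by the first realization found.*

*Proof of Theorem 3.1.* No pattern of cost less than $\mathrm{OPT}$ has a realization. Let $K=\mathrm{OPT}$, which is at least $\omega$ by Fact 2.3. Since the weights are integers, an optimum cycle closest to $P$ has at most $K$ paid edges. By Lemma 4.3, its blocks realize one of the patterns that we try. So the returned tour is optimal.

There are at most $\omega^N N!\,(K+1)^N$ patterns of size $N$ and cost $K$. For $\omega\le K$ and $N\le2K\cdot8^K$ this is $2^{2^{\mathcal O(K)}}$, which gives the running time. □

### 4.3 Prescribed endpoints

*Proof of Theorem 3.2.* Add new vertices $s_i'$ and $t_i'$ with edges $(s_i',s_i)$ and $(t_i,t_i')$, and contract the strongly connected components. Put $d(u,v)=0$ if $v$ is reachable from $u$, and $d(u,v)=1$ otherwise. Then $\prec$ is the reachability order, and (1) holds.

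The walks exist exactly when the vertices can be partitioned into chains $R_1,\dots,R_k$ with $R_i$ leading from $s_i'$ to $t_i'$. We reject if $\omega>k$, and otherwise compute $P$ as in Step 3.2.

Suppose that such a partition $R$ exists, and choose it to maximize $|P\cap R|$. We claim that the permutations $g_0,\dots,g_r$ from Lemma 4.2 are distinct. Otherwise we get $k$ paths with the correct ends which visit all blocks and use a seam. The block containing $s_i'$ has no incoming edge, so only the $i$-th path visits it. Similarly, only the $i$-th path visits the block containing $t_i'$. Keep one visit to each block, including the two visits around one use of a seam. This gives a valid partition with more links of $P$, a contradiction.

Hence $r+1\le k!$, and $R$ has fewer than $k!\,k2^{k+1}$ blocks. We enumerate patterns of at most this size, now with the indices divided into $k$ sequences instead of forming one cycle. Consecutive intervals of a sequence have the distance bound 0. The $i$-th sequence must begin at $s_i'$ and end at $t_i'$, which prescribes the chains and values of two variables. The procedure of Lemma 4.5 applies unchanged, and there are $2^{2^{\mathcal O(k\log k)}}$ patterns. □

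## 5 The general case of bounded width

### 5.1 An algorithm for arbitrary weights

Now the weights are arbitrary nonnegative numbers, and $P$ is any partition into $\omega$ chains. We no longer have a bound on the number of blocks. Instead we sweep the chains so that only a few jumps lead out of the swept part at any time. A *prefix* is a union of initial segments of the chains of $P$.

**Lemma 5.1.** *Let $T$ be an optimum cycle closest to $P$. There are prefixes $\emptyset=U_0\subset U_1\subset\dots\subset U_{|V|}=V$ with $|U_t|=t$, each of which is left by at most $2\omega^2+1$ edges of $T$.*

*Proof.* Let $S$ be a prefix consisting of whole blocks. Call it *good* if, for all $i$ and $j$, at most two jumps lead from the part of chain $i$ in $S$ to the part of chain $j$ outside $S$. The empty prefix is good.

**Claim 1.** *Every good prefix $S\ne V$ can be extended by one block to a good prefix.*

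Suppose not. For each chain $i$ not contained in $S$, let $B_i$ be its lowest block outside $S$. Adding $B_i$ can increase only the count which involves the jump leaving $B_i$. So there are a chain $\tau(i)$ not contained in $S$ and a set $\Gamma_i$ of three jumps such that:

- their tails lie on chain $i$, in blocks no higher than $B_i$,
- their heads lie on chain $\tau(i)$, in blocks no lower than $B_{\tau(i)}$.

The map $\tau$ has a cycle $Z$, possibly of length 1. Start with the set of all jumps, which is a cycle through all blocks. For each $i\in Z$ delete exactly two jumps of $\Gamma_i$, including the one with the lowest tail and the one with the highest head.

On each chain $i\in Z$, two blocks no higher than $B_i$ have lost their outgoing edge. Two blocks no lower than $B_i$ have lost their incoming edge. Add the path $Q_i$ of seams from the lower of the former to the higher of the latter. Also add the path of seams, possibly empty, between the other two blocks. The resulting multigraph is Eulerian.

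The path $Q_i$ contains the tails of all three jumps of $\Gamma_i$, so it contains a seam. Likewise, $Q_{\tau(i)}$ contains their three heads. The jump of $\Gamma_i$ that we kept therefore joins $Q_i$ to $Q_{\tau(i)}$, and all paths $Q_i$ with $i\in Z$ lie in one component. This component contains both ends of every deleted jump, so the multigraph is connected. This contradicts Lemma 2.5 and proves Claim 1.

By Claim 1 we can pass from $\emptyset$ to $V$ through good prefixes, one block at a time. At most $2\omega^2$ edges of $T$ leave each of them. Adding the vertices of a block one by one creates at most one more leaving edge, which lies inside that block. □

**Step 5.1.** *Run a dynamic program whose states consist of a prefix $U$ and at most $2\omega^2+1$ ordered pairs of vertices. A state represents partitions of $U$ into directed paths with these first and last vertices.*

We start from the empty state. A transition adds the next vertex $v$ of some chain. This vertex may form a new path, be appended or prepended to a path, or join two different paths. We pay the distances of the added edges and keep the cheapest way to reach each state.

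**Step 5.2.** *For each state with one path and exactly one vertex outside $U$, close the path through that vertex. Return the cheapest cycle obtained.*

*Proof of Theorem 3.3.* Every cycle obtained is Hamiltonian. Conversely, take $T$ and the prefixes $U_t$ from Lemma 5.1. For $t<|V|$, the graph $T[U_t]$ consists of one path for each edge of $T$ leaving $U_t$. These graphs form a valid sequence of transitions, so the returned cycle costs at most $d(T)$. There are $(n+1)^\omega\cdot n^{\mathcal O(\omega^2)}$ states, each with polynomially many transitions. □

### 5.2 Hardness for zero-one weights

We prove Theorem 3.4 by a reduction from the problem of finding a clique of size $\kappa\ge2$ in a simple graph with at least one edge. The cost of a tour will force it to give each variable one value, and its connectivity will force these values to satisfy the constraints.

**Step 5.3.** *Express the clique problem by inequalities.*

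Identify the vertices of the graph with integers. Take variables $x_1,\dots,x_\kappa$ which range over vertices. For $i<j$ take a variable $x_{ij}$ which ranges over ordered pairs of adjacent vertices. Require its first coordinate to equal $x_i$ and its second coordinate to equal $x_j$, and write each equality as two inequalities.

We get $m=2\kappa(\kappa-1)$ constraints of the form $f(x)\le g(y)$, where $x$ and $y$ are distinct variables. They are satisfiable exactly when the clique exists. Number the values of each variable from 1 upwards, and let $D$ be the largest number used. Put

$$H=2D+1,\qquad M=5mD+1.$$

In the construction, a *forced edge* $u\Rightarrow v$ is a path of two edges of weight 0 through a private vertex. We treat it as a single edge which every tour must use.

**Step 5.4.** *Build the spine and the lines.*

The *spine* has vertices $z_0,\dots,z_H$. Its upward edges $(z_i,z_{i+1})$ have weight 0, and its downward edges $(z_{i+1},z_i)$ have weight 1. A *line* is a path of weight 0 with new inner vertices:

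$$z_0\Rightarrow p_1\to q_1\Rightarrow p_2\to q_2\Rightarrow\dots\Rightarrow p_{2D}\to q_{2D}\Rightarrow z_H.$$

The edge $(p_i,q_i)$ is its $i$-th *gap*. Gaps are labeled by pairs $(x,a)$, where $a$ is a value of the variable $x$. For each constraint $c$ of the form $f(x)\le g(y)$, we create three lines and label their gaps in order:

- $A_c$ carries all pairs $(x,a)$ and $(y,b)$, sorted by the keys $f(a)$ and $g(b)$, with $x$ first in case of a tie,
- $B_c$ carries all pairs $(x,a)$, followed by all pairs $(y,b)$,
- $C_c$ carries all pairs $(y,b)$.

Any remaining gaps are unlabeled. On $A_c$, the label $(x,a)$ precedes $(y,b)$ exactly when $f(a)\le g(b)$.

Each variable receives a cyclic list of the lines on which it occurs. The constraint $c$ above contributes the consecutive entries $A_c,B_c$ to the list of $x$. It contributes the consecutive entries $B_c,A_c,C_c$ to the list of $y$.

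**Step 5.5.** *For every variable $x$ and every line $\Lambda$ in its list, build a ladder from $\Lambda$ to the next line $\Lambda'$ in that list.*

The *ladder* has new vertices $r_0,\dots,r_{2HM}$. It has forced edges $r_t\Rightarrow r_{t+1}$, and downward edges $(r_t,r_{t-M})$ of weight 1 for $t\ge M$. For each value $a$ of $x$, let $(x,a)$ label gap $i$ of $\Lambda$ and gap $j$ of $\Lambda'$. We add two edges of weight 0:

- an *entry* from the vertex $p_i$ of $\Lambda$ to $r_{(H+i)M+a}$,
- an *exit* from $r_{jM+a}$ to the vertex $q_j$ of $\Lambda'$.

The graph is strongly connected and has polynomial size. It has $3m$ lines and $5m$ ladders. The spine, each line and each ladder are covered by one free path apiece, so the width is at most $8m+1$. We set the budget to $18mH$. Theorem 3.4 follows from the next two lemmas.

**Lemma 5.2.** *If the constraints are satisfiable, then there is a tour of weight $18mH$.*

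*Proof.* Fix a satisfying assignment, and call a gap *open* if its label agrees with it. We take:

- every forced edge and every gap which is not open,
- the entry and the exit at every open gap,
- in every ladder, the downward path from $r_{2HM}$ to $r_0$, and the downward path from the chosen entry to the chosen exit,
- $3m$ copies of the downward path of the spine.

This multiset is Eulerian. A ladder entered from gap $i$ and left to gap $j$ costs $2H+(H+i-j)$. The terms $i-j$ cancel around the list of each variable. The total weight is thus $5m\cdot3H+3mH=18mH$.

It remains to check connectivity. Open gaps cut the lines into pieces, and the first and last pieces of each line touch the spine. Only the lines $A_c$ and $B_c$ have a middle piece. On both lines the open gap of $y$ comes second, because $c$ is satisfied. So the ladders of $y$ join the middle piece of $B_c$ to the last piece of $A_c$, and the middle piece of $A_c$ to the last piece of $C_c$. Finally, every ladder is connected by its forced edges and is attached to a piece. □

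**Lemma 5.3.** *If there is a tour $F$ with $w(F)\le18mH$, then the constraints are satisfiable.*

*Proof.* Define heights by $\pi(z_i)=\pi(p_i)=\pi(q_i)=i$ and $\pi(r_t)=t/M$. Since $F$ is Eulerian, its weight does not change if we use the reduced weights $w(u,v)+\pi(v)-\pi(u)$. These are as follows.

| Edge | Reduced weight |
|---|---|
| gap, or downward edge of the spine or a ladder | $0$ |
| forced edge of a line, or upward edge of the spine | $1$ |
| forced edge of a ladder | $1/M$ |
| entry for the value $a$ | $H+a/M$ |
| exit for the value $b$ | $-b/M$ |

One copy of each forced edge contributes $3mH+10mH$ in total. The tour enters each ladder as often as it exits it, and at least once. In each ladder, pair the entries with the exits and designate one pair. The designated pairs contribute $5mH+\Delta$, where $\Delta$ is a sum of $5m$ terms of the form $(a-b)/M$. By the choice of $M$ we have $\Delta>-1$. Therefore

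$$w(F)=18mH+\Delta+\Xi, \tag{2}$$

where $\Xi\ge0$ is the contribution of all other pairs and edges. As $w(F)\le18mH$, we get $\Xi<1$.

A further entry-exit pair would contribute at least $H-D/M>1$. A second copy of a forced edge of a line would contribute 1. So $F$ enters and exits each ladder exactly once, and it uses each forced edge of a line exactly once.

Call a gap *open* if $F$ does not use it. By the balance at its two endpoints, a gap is open exactly when $F$ uses its entry, and exactly when $F$ uses its exit. Hence each line in the list of $x$ has exactly one open gap labeled with $x$. An open gap with value $a$ contributes both $a/M$ and $-a/M$ to $\Delta$, so $\Delta=0$. Now (2) gives $\Xi=0$, and each forced edge of a ladder is also used exactly once.

Consider a ladder entered with the value $a$, and the set of its vertices $r_t$ with $t\equiv a\pmod M$. This set contains neither end of the ladder, so forced edges enter and leave it equally often. Downward edges do not cross its boundary. The exit must therefore leave from this set, which means that it also has the value $a$. Going around the list of $x$, we see that all open gaps of $x$ have the same value. This defines an assignment.

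Suppose that it violates a constraint $c$ of the form $f(x)\le g(y)$. Then the middle piece of $A_c$ runs from the open gap of $y$ to the open gap of $x$. From there, the ladder of $x$ leads to the middle piece of $B_c$. From the end of that piece, the ladder of $y$ leads back to the middle piece of $A_c$. No edge of $F$ leaves the union of these two pieces and two ladders. This contradicts the connectivity of $F$. □

## 6 Further directions

The dependence on $k$ in Theorem 3.1 is doubly exponential, so the algorithm is not practical. A bound polynomial in $k$ in Lemma 4.3 would reduce the dependence to $2^{k^{\mathcal O(1)}}$, and we do not know whether such a bound holds. Similarly, a bound linear in $\omega$ in Lemma 5.1 would improve Theorem 3.3 to $n^{\mathcal O(\omega)}$.

Our reduction only has to distinguish the cost $18mH$ from larger costs, where $H$ grows with the input. It therefore leaves room for a $(1+\varepsilon)$-approximation in time $f(\omega,\varepsilon)\cdot\mathrm{poly}$, even for arbitrary weights. Finally, we do not know whether Corollary 3.5 remains true when the shortest paths may start at different vertices.

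## References

[BBJW16] Mark de Berg, Kevin Buchin, Bart M. P. Jansen, and Gerhard Woeginger. Fine-grained complexity analysis of two classic TSP variants. In *ICALP*, 2016.

[BCKN15] Hans L. Bodlaender, Marek Cygan, Stefan Kratsch, and Jesper Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Inf. Comput.*, 243:86–111, 2015.

[BFF+25] Václav Blažej, Andreas Emil Feldmann, Foivos Fioravantes, Paweł Rzążewski, and Ondřej Suchý. Parameterized complexity of directed traveling salesman problem. arXiv:2506.22127, 2025.

[BRS24] Jesse Beisegel, Fabienne Ratajczak, and Robert Scheffler. Computing Hamiltonian paths with partial order restrictions. arXiv:2404.16662, 2024.

[CFK+15] Marek Cygan, Fedor V. Fomin, Łukasz Kowalik, Daniel Lokshtanov, Dániel Marx, Marcin Pilipczuk, Michał Pilipczuk, and Saket Saurabh. *Parameterized Algorithms*. Springer, 2015.

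[CNP+11] Marek Cygan, Jesper Nederlof, Marcin Pilipczuk, Michał Pilipczuk, Johan M. M. van Rooij, and Jakub Onufry Wojtaszczyk. Solving connectivity problems parameterized by treewidth in single exponential time. In *FOCS*, 2011.

[CP85] Charles J. Colbourn and William R. Pulleyblank. Minimizing setups in ordered sets of fixed width. *Order*, 1:225–229, 1985.

[CT26] Manuel Christalla and Vera Traub. Approximation algorithms for asymmetric multi-path TSP. arXiv:2611.26188, 2026.

[FM16] Andreas Emil Feldmann and Dániel Marx. The complexity landscape of fixed-parameter directed Steiner network problems. In *ICALP*, 2016.

[FS07] Uriel Feige and Mohit Singh. Improved approximation ratios for traveling salesperson tours and paths in directed graphs. In *APPROX*, pages 104–118, 2007.

[FS15] Alexandra Fradkin and Paul Seymour. Edge-disjoint paths in digraphs with bounded independence number. *J. Combin. Theory Ser. B*, 110:19–46, 2015.

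[Ful56] D. R. Fulkerson. Note on Dilworth's decomposition theorem for partially ordered sets. *Proc. Amer. Math. Soc.*, 7:701–702, 1956.

[HY26] MohammadTaghi Hajiaghayi and Changki Yun. A common improved bound for asymmetric TSP and path TSP. arXiv:2611.18498, 2026.

[JC95] Peter G. Jeavons and Martin C. Cooper. Tractable constraints on ordered domains. *Artificial Intelligence*, 79(2):327–339, 1995.

[JWZ23] Ashwin Jacob, Michał Włodarczyk, and Meirav Zehavi. Finding long directed cycles is hard even when DFVS is small or girth is large. In *ESA*, 2023.

[Mar08] Dániel Marx. Searching the k-change neighborhood for TSP is W[1]-hard. *Oper. Res. Lett.*, 36(1):31–36, 2008.

[MSS16] Dániel Marx, Ario Salmasi, and Anastasios Sidiropoulos. Constant-factor approximations for asymmetric TSP on nearly-embeddable graphs. In *APPROX/RANDOM*, 2016.

[RS95] Ran Raz and Boris Spieker. On the "log rank"-conjecture in communication complexity. *Combinatorica*, 15(4):567–588, 1995.

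[STV16] Ola Svensson, Jakub Tarnawski, and László A. Végh. Constant factor approximation for ATSP with two edge weights. In *IPCO*, 2016.

[STV20] Ola Svensson, Jakub Tarnawski, and László A. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *J. ACM*, 67, Article 37, 2020.

[Sve15] Ola Svensson. Approximating ATSP by relaxing connectivity. In *FOCS*, pages 1–19, 2015.

[Tar16] Jakub Tarnawski. *A constant-factor approximation algorithm for the Asymmetric Traveling Salesman Problem on graphs with zero-one edge weights*. Master's thesis, University of Wrocław, 2016.

[TV22] Vera Traub and Jens Vygen. An improved approximation algorithm for the asymmetric traveling salesman problem. *SIAM J. Comput.*, 51:139–173, 2022.

[Vyg26] Jens Vygen. Better approximation guarantee for Asymmetric TSP. arXiv:2603.14334, 2026.
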